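# A short proof of a 4-approximation for $k$-connectivity augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-Connectivity Augmentation problem, a $(k-1)$-connected graph on $n$ nodes must be made $k$-connected by adding edges of minimum total cost, where costs are nonnegative. Nutov [SODA 2009] obtained the ratio $O\left(\log\frac{n}{n-k}\right)$ relative to the standard LP, and deduced the ratio $O\left(\log k\cdot\log\frac{n}{n-k}\right)$ for $k$-Connected Subgraph. We give a short, self-contained proof of both results, with ratios $4$ and $4(1+\frac12+\dots+\frac1k)$, for directed and undirected graphs and all $n>k$. Constant ratios for augmentation were first obtained by Belgi and Nutov [2026], namely $13/4$ for directed and $17/3$ for undirected graphs. Our constant is weaker than theirs in the directed case and better in the undirected case.

The proof replaces the usual family of small violated sets by the violated sets in which every *pair* of nodes lies in a small one. Apart from one degenerate case, which is handled by choosing a root, this family contains the majority of any three members with a common node. The textbook primal-dual algorithm covers such a family within a factor of $2$.

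## 1 Introduction

### 1.1 The problems and related work

A simple directed or undirected graph is *$k$-connected* if it has more than $k$ nodes and has $k$ internally disjoint $uv$-paths for all distinct nodes $u,v$. Every graph counts as $0$-connected. We study two problems.

**$k$-Connected Subgraph**
*Instance:* An integer $k\ge1$ and a $k$-connected graph $G=(V,E)$, for example a complete graph, with edge-costs $c_e\ge 0$.
*Objective:* Find a cheapest $k$-connected spanning subgraph of $G$.

**$k$-Connectivity Augmentation**
*Instance:* As above, together with a $(k-1)$-connected spanning subgraph $J$ of cost zero.
*Objective:* Find a cheapest $I\subseteq E$ such that $J+I$ is $k$-connected.

Let $n=|V|$ and $H(k)=\sum_{i=1}^k 1/i$, and let $\delta(S,T)$ be the set of edges of $G$ from $S$ to $T$. Logarithms in approximation ratios are taken to be at least $1$. Our lower bound is the value of the relaxation of Frank and Jordán [7]:

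$$\begin{aligned}\mathsf{opt}_k=\min\ &\sum_{e\in E}c_ex_e\\ \text{s.t. }\ &x(\delta(S,T))\ge k-(n-|S\cup T|)&&\text{for disjoint nonempty }S,T\subseteq V,\\ &0\le x_e\le1&&\text{for }e\in E.\end{aligned}$$

Ravi and Williamson [15] proposed to raise the connectivity one unit at a time, applying the primal-dual method to the small violated sets. They later found that their algorithm can lose a factor of $\Omega(k)$ [16]. For $k$-Connected Subgraph, Cheriyan, Vempala, and Vetta [4] obtained the ratio $O(\log k)$ on undirected graphs with $n\ge6k^2$. The work of Kortsarz and Nutov [11] and of Fakcharoenphol and Laekhanukit [5] led to $O(\log^2k)$ in general.

The main result of Nutov [12] is an augmentation of cost $O\left(\log\frac n{n-k}\right)\cdot\mathsf{opt}_k$, and hence the ratio $O\left(\log k\cdot\log\frac n{n-k}\right)$ for $k$-Connected Subgraph. Its proof, streamlined in [13], has two stages. A modified primal-dual algorithm reduces the number of *cores* (minimal small violated sets) to $O\left(\frac n{n-k}\right)$. The greedy algorithm of [5] then removes the cores one by one, each time covering a *halo family* of sets that contain a single core. Sharper constants appear in [14], including $3$ for directed and $4$ for undirected graphs when $n$ is at least about $3k$.

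Belgi and Nutov [2] recently obtained augmentation ratios $13/4$ (directed) and $17/3$ (undirected) for all $n,k$. They run the first stage of [13] with a lower size threshold and cover all halo families. They then prove that each remaining violated set contains at most two minimal ones, and finish with a third algorithm. In [3] they obtain constant ratios for $k$-Connected Subgraph itself, through an analysis of extreme points and a metric decomposition of the nodes. Each of these papers implies the main result of [12].

### 1.2 Results and techniques

We reprove the main result of [12] in the following stronger form. The additional results of [12] on rooted problems are not considered here.

**Theorem 1.1.** *For directed and undirected graphs, $k$-Connectivity Augmentation has a deterministic polynomial time algorithm whose solution costs at most $4\cdot\mathsf{opt}_k$.*

**Theorem 1.2.** *For directed and undirected graphs, $k$-Connected Subgraph has a deterministic polynomial time algorithm whose solution costs at most $4H(k)\cdot\mathsf{opt}_k$.*

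The undirected case of Theorem 1.1 improves on [2]. The directed case does not, and for large $k$ Theorem 1.2 is weaker than [3]. Our main contribution is the proof, which assumes only Menger's theorem, maximum flows, and weak LP duality. It uses no halo families, no count of cores, and no greedy or completion stage.

We keep the primal-dual algorithm in its textbook form and change the family that it covers. Two observations make this work.

- The small violated sets through any one node have at most $n-k+1$ nodes in their union. This follows from inclusion–exclusion, and it lets us uncross sets that are only *pairwise* small.
- The classical analysis needs closure under intersection and union, and gives ratio $1$. If union is replaced by the *majority* of three sets, the same analysis gives ratio $2$. A condition on pairs of nodes is automatically preserved by majority.

The other ingredients are known. Lemma 2.1 is the standard uncrossing of tight sets [10, 7]. Small sets and the harmonic sum come from [15], and the use of the reverse graph is as in [11, 12]. Reverse delete and witness sets are standard [9], and the case $p=1$ of Theorem 2.2 is the classical result on intersecting families (see [6, 13]). Splitting a family at a root goes back to [8]. Charging disjoint parts of one fractional solution is as in [5], and related bounds on unions and neighborhoods of violated sets appear in [2, 3]. The link between majority and pairwise conditions is familiar from universal algebra [1].

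## 2 Algorithm for $k$-Connectivity Augmentation

Graphs are directed unless we say otherwise. Fix $0\le\ell<k$ and an $\ell$-connected spanning subgraph $J$ of $G$, and put $d=n-\ell$. For $X\subseteq V$, let $N(X)$ consist of $X$ and its out-neighbors in $J$, and let $X^*=V\setminus N(X)$. Clearly $N(X\cup Y)=N(X)\cup N(Y)$. By Menger's theorem, $\ell$-connectivity is equivalent to

$$|N(X)|\ge\min\{|X|+\ell,\ n\}\qquad\text{for all nonempty }X\subseteq V.\tag{2.1}$$

**Definition 2.1.** A nonempty set $X$ is *tight* if $|N(X)|=|X|+\ell$, that is, if $|X|+|X^*|=d$. A tight set is *violated* if $|X|<d$, and *small* if $|X|\le d/2$. An edge *covers* $X$ if it belongs to $\delta(X):=\delta(X,X^*)$. An edge set covers a family if each member is covered by one of its edges.

By (2.1) and its analogue for $\ell+1$, the graph $J+I$ is $(\ell+1)$-connected exactly when $I$ covers all violated sets. In particular, $E$ covers them.

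We also use the following symmetry. Let $X$ be violated, and let $\bar N$ be the analogue of $N$ in the reverse graph of $J$. Then $\bar N(X^*)\subseteq V\setminus X$ and $|V\setminus X|=|X^*|+\ell$, so $\bar N(X^*)=V\setminus X$ by (2.1). Thus $X^*$ is violated in the reverse graph, and $vu$ covers it there exactly when $uv$ covers $X$.

**Lemma 2.1.** *Let $X,Y$ be tight sets with $X\cap Y\ne\emptyset$ and $|X\cup Y|\le d$. Then $X\cap Y$ and $X\cup Y$ are tight, and $N(X\cap Y)=N(X)\cap N(Y)$.*

*Proof.* Using $N(X\cap Y)\subseteq N(X)\cap N(Y)$ and then (2.1), we get

$$\begin{aligned}|X|+|Y|+2\ell&=|N(X)\cap N(Y)|+|N(X)\cup N(Y)|\\&\ge|N(X\cap Y)|+|N(X\cup Y)|\\&\ge(|X\cap Y|+\ell)+(|X\cup Y|+\ell).\end{aligned}$$

The two ends are equal, so every inequality is an equality. □

For $v\in V$, let $U_v$ be the union of all small sets that contain $v$.

**Lemma 2.2.** *$|U_v|\le d$ for every $v\in V$.*

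*Proof.* Let $X_1,\dots,X_q$ be the small sets containing $v$. We may assume $q\ge1$. For nonempty $P\subseteq\{1,\dots,q\}$ put $X_P=\bigcap_{i\in P}X_i$. By Lemma 2.1 and induction on $|P|$, the set $X_P$ is small and $N(X_P)=\bigcap_{i\in P}N(X_i)$. Since $\sum_{P\neq\emptyset}(-1)^{|P|+1}=1$, inclusion–exclusion gives

$$n\ \ge\ \Big|\bigcup_{i}N(X_i)\Big|\ =\ \sum_{P\ne\emptyset}(-1)^{|P|+1}\big(|X_P|+\ell\big)\ =\ |U_v|+\ell.\qquad\square$$

### 2.1 Reduction to small sets (Proof of Theorems 1.1 and 1.2)

For a family $\mathcal F$ of violated sets, let

$$\textbf{(P)}\qquad\tau(\mathcal F)=\min\Big\{\sum_{e\in E}c_ex_e\ :\ x\ge0,\ \ x(\delta(X))\ge1\ \text{ for all }X\in\mathcal F\Big\}.$$

Write $\tau$ for this value when $\mathcal F$ consists of all violated sets. The following is proved in Section 2.2.

**Theorem 2.1.** *A cover of the small sets of cost at most $2\tau$ can be found in polynomial time.*

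We deduce that $J$ can be made $(\ell+1)$-connected at cost at most $4\,\mathsf{opt}_k/(k-\ell)$. Let $x$ attain $\mathsf{opt}_k$. For a violated set $X$, the constraint of the pair $(X,X^*)$ reads $x(\delta(X))\ge k-\ell$. Hence $\tau\le\mathsf{opt}_k/(k-\ell)$.

For directed graphs, apply Theorem 2.1 to the given instance and to its reverse, which has the same $\tau$. Turn the edges of the second solution back, and take the union of the two. Every violated $X$ has $|X|\le d/2$ or $|X^*|\le d/2$, so it is covered. The cost is at most $4\tau$.

For undirected graphs, replace each edge of $G$ and of $J$ by two opposite edges of the same cost. Copying $x$ to both directions shows that the directed instance has $\tau\le2\,\mathsf{opt}_k/(k-\ell)$. Apply Theorem 2.1 once and forget the directions. Here $J$ equals its reverse, so for every violated $X$ the set $X^*$ is violated and $X^{**}=X$. One of $X,X^*$ is small, so a chosen edge joins them. The cost is at most $2\tau\le4\,\mathsf{opt}_k/(k-\ell)$.

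Theorem 1.1 is the case $\ell=k-1$. For Theorem 1.2, start from $J=(V,\emptyset)$, augment for $\ell=0,\dots,k-1$ in turn, and add up the costs. □

### 2.2 The algorithm (Proof of Theorem 2.1)

For $p\in\{1,2\}$, let $m(X_0,\dots,X_p)$ be the set of nodes that lie in $X_i$ for all but at most one index $i$. Thus

$$m(X,Y)=X\cup Y,\qquad m(X,Y,Z)=(X\cap Y)\cup(X\cap Z)\cup(Y\cap Z).$$

**Definition 2.2.** A family $\mathcal F$ of violated sets is *$p$-closed* if any $X_0,\dots,X_p\in\mathcal F$ with a common node (repetitions allowed) satisfy

$$|X_0\cup\dots\cup X_p|\le d,\qquad X_0\cap X_1\in\mathcal F,\qquad m(X_0,\dots,X_p)\in\mathcal F.$$

Our only covering procedure is the following, proved in Section 2.3.

**Theorem 2.2.** *Let $p\in\{1,2\}$. A $p$-closed family $\mathcal F$ has a cover of cost at most $p\cdot\tau(\mathcal F)$. Such a cover can be found in polynomial time, given a polynomial time routine that returns, for any edge set, an uncovered member of minimum size if there is one.*

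**Definition 2.3.** A set is *pairwise small* if every two of its nodes, equal or not, lie in a common small set. A *block* is a pairwise small set with exactly $d$ nodes.

A pairwise small set containing $v$ lies in $U_v$, so it has at most $d$ nodes by Lemma 2.2. In particular, a block $B$ equals $U_v$ for every $v\in B$. Hence every pairwise small set that meets $B$ lies in $B$, and distinct blocks are disjoint.

Let $V_0$ be the set of nodes in no block. Choose a root $r_B$ in each block $B$, and define

$$\begin{aligned}\mathcal F_0&=\{X\subseteq V_0: X\text{ is tight and pairwise small}\},\\ \mathcal A_B&=\{X\subseteq B\setminus\{r_B\}: X\text{ is tight}\},\\ \mathcal R_B&=\{X\subseteq B: X\text{ is violated and }r_B\in X\}.\end{aligned}$$

Every small set is pairwise small, so it belongs to one of these families.

**Lemma 2.3.** *The family $\mathcal F_0$ is $2$-closed. For each block $B$, the family $\mathcal A_B$ is $1$-closed, and $\mathcal R_B^*=\{X^*:X\in\mathcal R_B\}$ is $1$-closed in the reverse graph.*

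*Proof.* A member of $\mathcal F_0$ is not a block, so it has fewer than $d$ nodes and is violated. Let $X,Y,Z\in\mathcal F_0$ contain $v$. All three lie in $U_v$, and $|U_v|\le d$. Repeated use of Lemma 2.1 shows that $X\cap Y$ and $m(X,Y,Z)$ are tight. Both lie in $V_0$, and $X\cap Y$ is clearly pairwise small. Each node of $m(X,Y,Z)$ is in at least two of $X,Y,Z$, so any two such nodes lie together in one of $X,Y,Z$. Hence $m(X,Y,Z)$ is pairwise small too.

The claim for $\mathcal A_B$ is immediate from Lemma 2.1, as $|B\setminus\{r_B\}|<d$.

Finally, let $X,Y\in\mathcal R_B$ with $X^*\cap Y^*\ne\emptyset$. By Lemma 2.1, $X\cup Y$ and $X\cap Y$ are tight, with

$$(X\cup Y)^*=X^*\cap Y^*,\qquad (X\cap Y)^*=X^*\cup Y^*.$$

Both right-hand sides are nonempty, so $X\cup Y,\,X\cap Y\in\mathcal R_B$. Thus $X^*\cap Y^*$ and $X^*\cup Y^*$ belong to $\mathcal R_B^*$, and in particular $|X^*\cup Y^*|<d$. □

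**The algorithm** applies Theorem 2.2 separately to $\mathcal F_0$, to each $\mathcal A_B$, and, in the reverse graph, to each $\mathcal R_B^*$. Turning back the edges found for $\mathcal R_B^*$ gives a cover of $\mathcal R_B$ of cost at most $\tau(\mathcal R_B)$. The output is the union of these covers.

**Cost.** Let $x$ attain $\tau$, and let $w(U)$ be the sum of $c_ex_e$ over the edges with tail in $U$. If all members of a family lie in $U$, then $x$ restricted to these edges is feasible for its LP **(P)**. Since $V_0$ and the blocks partition $V$, the cost is at most

$$2\tau(\mathcal F_0)+\sum_B\big(\tau(\mathcal A_B)+\tau(\mathcal R_B)\big)\ \le\ 2w(V_0)+\sum_B2w(B)\ =\ 2\tau.$$

**Implementation.** Given $I\subseteq E$, sets $\emptyset\ne S\subseteq T\subseteq V$, and $t\in V$, consider the violated sets $X$ not covered by $I$ with $S\subseteq X\subseteq T$ and $t\in X^*$. One maximum flow finds the smallest and the largest of them, or shows that there are none.

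To see this, split each node $v$ into an edge $v'v''$ of capacity $1$. Add an edge $u''v'$ of infinite capacity whenever $u=v$ or $uv\in J+I$. The sources are the nodes $u''$ with $u\in S$, and the sinks are $t'$ and the nodes $u''$ with $u\notin T$. By (2.1), every cut has capacity at least $\ell$, and the cuts of capacity $\ell$ are exactly those with source side $X''\cup N(X)'$ for a set $X$ as above.

These queries supply everything the algorithm needs.

- We have $u\in U_v$ exactly when, for some $t$, the smallest set for $I=\emptyset$, $S=\{u,v\}$, $T=V$ is small. So we can test whether a set is pairwise small, and find the blocks among the sets $U_v$.
- The families $\mathcal F_0$ and $\mathcal A_B$ contain all tight subsets of their members. So their uncovered members of minimum size occur among the smallest sets for $S=\{u\}$, $T=V$, over all $u,t$.
- The uncovered members of $\mathcal R_B^*$ of minimum size correspond to those of $\mathcal R_B$ of maximum size. These occur among the largest sets for $S=\{r_B\}$, $T=B$, over all $t$.

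This proves Theorem 2.1, given Theorem 2.2. □

### 2.3 Proof of Theorem 2.2

The dual of **(P)** is

$$\textbf{(D)}\qquad\max\Big\{\sum_{X\in\mathcal F}y_X\ :\ y\ge0,\ \sum_{X\in\mathcal F:\,e\in\delta(X)}y_X\le c_e\ \text{ for all }e\in E\Big\}.$$

**Phase 1.** Start with no edges and $y=0$. While $\mathcal F$ has an uncovered member, choose an uncovered $C\in\mathcal F$ of minimum size. Raise $y_C$, possibly by zero, until the constraint of some edge in $\delta(C)$ holds with equality, and add one such edge. There are at most $|E|$ iterations.

**Phase 2.** Examine the added edges from last to first. Delete an edge if the edges that remain still cover $\mathcal F$.

Let $I$ be the resulting cover.

**Lemma 2.4.** *Every set $C$ chosen in Phase 1 is covered by at most $p$ edges of $I$.*

*Proof.* Suppose that distinct edges $e_0,\dots,e_p\in I$ cover $C$. Let $I_0$ be the set of edges added before $C$ was chosen. No $e_i$ is in $I_0$, so all of $I_0\cup I$ was present when Phase 2 examined $e_i$. Since $e_i$ was kept, some $X_i\in\mathcal F$ is covered by $e_i$ and by no other edge of $I_0\cup I$.

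We first show that $C\subseteq X_i$. Both sets contain the tail of $e_i$, so $C\cap X_i\in\mathcal F$, and $(C\cap X_i)^*=C^*\cup X_i^*$ by Lemma 2.1. An edge covering $C\cap X_i$ therefore covers $C$ or $X_i$, which no edge of $I_0$ does. As $C$ had minimum size, $C\cap X_i=C$.

Thus $X_0,\dots,X_p$ have a common node, and $M=m(X_0,\dots,X_p)$ belongs to $\mathcal F$. The map $N$ preserves unions, and by Lemma 2.1 it preserves the intersections $X_i\cap X_j$. Hence

$$N(M)=m\big(N(X_0),\dots,N(X_p)\big).$$

Let $uv\in I$ cover $M$. Since $v\notin N(M)$, there are $i\ne j$ with $v\in X_i^*\cap X_j^*$. Since $u\in M$, it lies in at least one of $X_i,X_j$, say in $X_i$. Then $uv$ covers $X_i$, so $uv=e_i$. This gives $u\in C\subseteq X_j$, so $uv$ also covers $X_j$ and $uv=e_j$, a contradiction. □

The vector $y$ is feasible for **(D)**, and the constraint of every edge of $I$ holds with equality. By Lemma 2.4 and weak duality,

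$$c(I)=\sum_{C\in\mathcal F}y_C\,|I\cap\delta(C)|\ \le\ p\sum_{C\in\mathcal F}y_C\ \le\ p\cdot\tau(\mathcal F).$$

This proves Theorem 2.2, and with it Theorems 2.1, 1.1, and 1.2. □

## 3 Open problems

- In the directed case we pay $2\tau$ for $J$ and again for its reverse. Can the two runs share their cost, so as to match or beat the ratio $13/4$ of [2]?
- Lemma 2.2 uses the fact that all tight sets have the same number of outside neighbors. Is there a substitute for cuts of different sizes that gives an equally short proof of a constant ratio for $k$-Connected Subgraph, as obtained in [3]?
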